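# An elementary proof of strong duality for almost convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Kassay and Wanka proved that strong duality holds for an almost convex perturbation function on a finite dimensional space, provided that the origin lies in the relative interior of the projection of its domain onto the perturbation space. We give a short proof of this theorem from the definitions, by eliminating the perturbation variables one at a time. It uses no separation theorem, no subdifferentiability theorem and no calculus of relative interiors. Under the regularity conditions of the same authors, the argument also yields their Lagrange, Fenchel-Lagrange and Fenchel duality theorems.

**Keywords.** almost convexity, strong duality, perturbation function, Lagrange multipliers, elimination

**AMS subject classification (2020).** 26B25, 49N15, 90C46

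## 1 Introduction

The perturbation approach assigns to a function $\Phi:\mathbb{R}^n\times\mathbb{R}^m\to\overline{\mathbb{R}}$ two problems, the minimization of $\Phi(\cdot,0)$ and the maximization of $-\Phi^*(0,\cdot)$. If $\Phi$ is convex and $0\in ri(Pr_{\mathbb{R}^m}(dom(\Phi)))$, their optimal values agree and the second problem has a solution ([8]). Boţ, Kassay and Wanka showed in [4, Corollary 3.1] that almost convexity of $\Phi$ is enough. This is the main theorem of their paper, and its proof is the subject of this note.

The original proof passes through the infimal value function $h(y)=\inf_x\Phi(x,y)$. A theorem on linear images shows that $h$ is almost convex. Results of Frenk and Kassay ([5]) and of Boţ, Grad and Wanka ([3]) then identify $h$ with its lower semicontinuous hull on the relative interior of its domain. Finally, Corollary 7.2.1 and Theorem 23.4 of [8] show that this hull is proper and subdifferentiable at the origin when $h(0)$ is finite. The last step rests on a separation theorem.

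The simplest later treatment known to us is that of Huy, Nam and Yen ([6]), who call these functions *nearly convex* and shorten many proofs of [4]. They too work with the value function, and they rely on a calculus of relative interiors for set-valued mappings, built on [7]. More recently, Thieu and Yen ([9]) obtained multiplier rules by passing to an associated closed convex problem, again with the help of relative interior calculus and lower semicontinuous hulls.

The proof below needs none of these tools. Strong duality asserts that an affine inequality holds on $epi(\Phi)$, so it can be checked on a dense convex subset. On such a subset the dual solution is found one coordinate at a time, by choosing a real number between two families of slopes. The induction is short because we state the regularity condition in a form which passes to dense subsets by continuity, and to hyperplane sections by the elimination step itself. The whole argument consists of Lemmas 2.1–2.3 and the proof of Theorem 3.1, and it quotes no result of convex analysis.

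The ingredients have well-known sources. Sets lying between a convex set and its closure go back to Minty and Rockafellar, and their identification with almost convex sets is recorded in [6, Proposition 2.1]. For convex sets, Lemma 2.3 is a classical multiplier rule, and its hypothesis is the usual dual description of a relative interior point (cf. [8, Theorem 13.1]). The choice of a slope is the one-dimensional step in the extension theorems of Helly, Hahn-Banach and M. Riesz. Induction on the number of constraints is used in Bartl's proof of the Farkas lemma ([1]) and in the proof of Slater's theorem by Basu, Martin and Ryan ([2, Theorem 5.2]). Our contribution is to combine these ideas into a direct proof of the duality theorems of [4].

Section 2 contains the definitions and the three lemmas. In Section 3 we prove the main theorem. In Section 4 we derive the Lagrange, Fenchel-Lagrange and Fenchel duality theorems, without having to show that the corresponding perturbation functions are almost convex.

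## 2 Almost convex sets and affine inequalities

### 2.1 Almost convex sets and functions

For an arbitrary set $S\subseteq\mathbb{R}^N$ we write $cl(S)$ for its closure and $ri(S)$ for its interior relative to its affine hull. Let $\overline{\mathbb{R}}=\mathbb{R}\cup\{\pm\infty\}$. For $f:\mathbb{R}^N\to\overline{\mathbb{R}}$ put

$$dom(f)=\{x: f(x)<+\infty\},\qquad epi(f)=\{(x,r)\in\mathbb{R}^N\times\mathbb{R}: f(x)\le r\}.$$

The function $f$ is *proper* if $dom(f)\ne\emptyset$ and $f>-\infty$ everywhere. Whether or not $f$ is proper, its conjugate $f^*(x^*)=\sup_x\{x^{*T}x-f(x)\}$ satisfies

$$-f^*(x^*)=\inf\{r-x^{*T}x:(x,r)\in epi(f)\}. \tag{1}$$

**Definition 2.1** (cf. [4], [5]) *A set $E\subseteq\mathbb{R}^N$ is almost convex when its closure is convex and $ri(cl(E))\subseteq E$. A function with values in $\overline{\mathbb{R}}$ is almost convex when its epigraph is.*

We need only two facts about relative interiors. Both are standard, and we include their proofs.

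**Lemma 2.1** *Every almost convex set $E$ has a dense convex subset.*

**Proof:** We may assume $E\neq\emptyset$. Put $Z=cl(E)$ and $C=ri(Z)\subseteq E$, and work in the affine hull of $Z$. The convex set $Z$ contains a simplex of full dimension, so $C\ne\emptyset$. For $z\in Z$ and $0<t\le1$ the set $(1-t)z+tC$ is open and contained in $Z$, hence in $C$. Taking $z\in C$ shows that $C$ is convex, and letting $t\to0$ shows that it is dense in $Z$. ■

**Lemma 2.2** *Let $S\subseteq\mathbb{R}^N$ be any set and $s_0\in ri(S)$. If an affine function $\ell$ is nonnegative on $S$ and $\ell(s_0)=0$, then $\ell$ vanishes on $S$.*

**Proof:** For $s\in S$ and small $\varepsilon>0$ the point $s_0-\varepsilon(s-s_0)$ belongs to $S$, and the value of $\ell$ there is $-\varepsilon\ell(s)$. ■

### 2.2 Elimination of constraints

The following property will serve as the regularity condition.

**Definition 2.2** *Affine functions $a_1,\dots,a_m:\mathbb{R}^N\to\mathbb{R}$ are balanced on a set $E$ if every linear combination of them which is nonnegative on $E$ vanishes on $E$.*

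**Lemma 2.3** *Let $E\subseteq\mathbb{R}^N$ have a dense convex subset, and let $a_1,\dots,a_m$ be balanced on $E$. If an affine function $b$ is nonnegative on $E\cap\{a_1=\dots=a_m=0\}$, then there is $\lambda\in\mathbb{R}^m$ such that*

$$b+\lambda_1a_1+\dots+\lambda_ma_m\ge0\quad\text{on }E.$$

**Proof:** An affine function is nonnegative, or zero, on $E$ exactly when it is so on a dense subset. We may therefore assume that $E$ is convex. We use induction on $m$, the case $m=0$ being trivial. Put $a=a_m$ and $E'=E\cap\{a=0\}$. We first show:

$(*)$ *If an affine function $c$ is nonnegative on $E'$, then $c-ta\ge0$ on $E$ for some $t\in\mathbb{R}$.*

If $a$ vanishes on $E$, take $t=0$. Otherwise $a$ takes both signs on $E$, because the functions are balanced. For $p,q\in E$ with $a(q)<0<a(p)$, the convex combination

$$\frac{a(p)\,q-a(q)\,p}{a(p)-a(q)}$$

lies in $E'$. Hence $a(p)c(q)-a(q)c(p)\ge0$, that is,

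$$\frac{c(q)}{a(q)}\le\frac{c(p)}{a(p)}.$$

Choose a real number $t$ between the supremum of the left side and the infimum of the right side. Then $c\ge ta$ on $E$, which proves $(*)$.

Now $a_1,\dots,a_{m-1}$ are balanced on $E'$. Indeed, let $c$ be a linear combination of them with $c\ge0$ on $E'$. By $(*)$, some $c-ta$ is nonnegative on $E$. Being a combination of $a_1,\dots,a_m$, it vanishes on $E$, and so $c=0$ on $E'$.

By the induction hypothesis, some function $b+\lambda_1a_1+\dots+\lambda_{m-1}a_{m-1}$ is nonnegative on the convex set $E'$. Applying $(*)$ to it gives the assertion. ■

## 3 Strong duality for almost convex perturbation functions

For $\Phi:\mathbb{R}^n\times\mathbb{R}^m\to\overline{\mathbb{R}}$ consider the problems

$$(P)\quad\inf_{x\in\mathbb{R}^n}\Phi(x,0),\qquad\qquad (D)\quad\sup_{y^*\in\mathbb{R}^m}\{-\Phi^*(0,y^*)\},$$

with optimal values $v(P)$ and $v(D)$. By (1), every $y^*\in\mathbb{R}^m$ satisfies

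$$-\Phi^*(0,y^*)=\inf\{r-y^{*T}y:(x,y,r)\in epi(\Phi)\}\le v(P), \tag{2}$$

where the inequality comes from restricting the infimum to $y=0$. We can now prove the main theorem. The function $\Phi$ need not be proper.

**Theorem 3.1** ([4, Corollary 3.1]) *Let $\Phi$ be almost convex and let $0\in ri(S)$, where $S=Pr_{\mathbb{R}^m}(dom(\Phi))$ is the projection of its domain onto $\mathbb{R}^m$. Then $v(P)=v(D)$ and $(D)$ has an optimal solution.*

**Proof:** Since $0\in S$, we have $v(P)<+\infty$. If $v(P)=-\infty$, the assertion follows from (2). So let $v(P)$ be finite.

The set $E=epi(\Phi)$ has a dense convex subset by Lemma 2.1. As $(x,y,r)$ runs through $E$, the vector $y$ runs through $S$. Hence, by Lemma 2.2, the coordinates $y_1,\dots,y_m$ are balanced on $E$. Moreover, $r-v(P)\ge0$ at the points of $E$ with $y=0$. Lemma 2.3 gives $\lambda\in\mathbb{R}^m$ such that

$$r+\lambda^Ty\ge v(P)\quad\text{for all }(x,y,r)\in epi(\Phi).$$

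Thus equality holds in (2) for $y^*=-\lambda$. ■

The version of the theorem which assumes only that the value function is almost convex is a special case.

**Corollary 3.1** ([4, Theorem 3.1]) *If $h:\mathbb{R}^m\to\overline{\mathbb{R}}$ is almost convex and $0\in ri(dom(h))$, then $h(0)=-h^*(y^*)$ for some $y^*\in\mathbb{R}^m$.*

**Proof:** The preceding proof allows $n=0$. Take $\Phi=h$. ■

Almost convexity entered only through the existence of a dense convex subset. It matters that this subset lies inside the epigraph.

**Example 3.1** *(A convex closure is not enough.) On $\mathbb{R}\times\mathbb{R}$ let $\Phi(x,0)=1$ and $\Phi(x,y)=0$ for $y\ne0$. Then $cl(epi(\Phi))=\mathbb{R}^2\times\mathbb{R}_+$ is convex and $S=\mathbb{R}$, but $v(P)=1$ and $v(D)=0$.*

## 4 Applications: constrained and composite problems

In [4] the results of this section require theorems on intersections and inverse images of almost convex sets. We avoid them by the familiar device of giving each set its own copy of the variable. A product of sets with dense convex subsets clearly has a dense convex subset, so Lemma 2.3 applies directly.

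### 4.1 Lagrange and Fenchel-Lagrange duality

Let $X\subseteq\mathbb{R}^n$, $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ and $g:\mathbb{R}^n\to\mathbb{R}^k$, and let $K\subseteq\mathbb{R}^k$ be a nonempty convex cone. Put

$$K^*=\{y^*:y^{*T}\kappa\ge0\ \text{for all }\kappa\in K\},\qquad epi_K(g)=\{(z,y):y\in g(z)+K\}.$$

The problem

$$(P^1)\quad\inf\{f(x):x\in X,\ -g(x)\in K\}$$

has the Lagrange and Fenchel-Lagrange duals

$$(D_L)\quad\sup_{y^*\in K^*}d_L(y^*),\qquad\qquad(D_{FL})\quad\sup_{u^*\in\mathbb{R}^n,\ y^*\in K^*}d_{FL}(u^*,y^*),$$

where

$$d_L(y^*)=\inf_{x\in X}\{f(x)+y^{*T}g(x)\},$$

$$d_{FL}(u^*,y^*)=-f^*(u^*)+\inf_{x\in X}\{u^{*T}x+y^{*T}g(x)\}.$$

When $X$ and $dom(f)$ are nonempty, the definitions give

$$d_{FL}(u^*,y^*)\le d_L(y^*)\le v(P^1)\quad\text{for all }u^*\in\mathbb{R}^n,\ y^*\in K^*. \tag{3}$$

The generalized Slater condition appears in [4] in two equivalent forms. We treat both at once, so their equivalence is not needed.

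**Theorem 4.1** ([4, Theorems 4.2 and 4.4]) *Let $X$, $f$ and $epi_K(g)$ be almost convex, and put $S=g(X\cap dom(f))+K$. Suppose that there is $\hat x\in ri(X)\cap ri(dom(f))$, and that either $-g(\hat x)\in ri(K)$ or $0\in ri(S)$. Then $v(P^1)=v(D_L)=v(D_{FL})$, and both dual problems have optimal solutions.*

**Proof:** In either case $0\in S$, so $v:=v(P^1)<+\infty$. By (3) we may assume that $v$ is finite. Write the points of

$$E=epi(f)\times X\times epi_K(g)$$

as $((w,r),x,(z,y))$. We first check that the components of $z-w$, $x-z$ and $y$ are balanced on $E$. Suppose that

$$\ell=\alpha^T(z-w)+\beta^T(x-z)+\gamma^Ty\ge0\quad\text{on }E.$$

Taking $w=x=z$ shows that $\gamma^Ty\ge0$ on $S$, a set which contains $g(\hat x)+K$. Apply Lemma 2.2 at the origin, to $g(\hat x)+K$ in the first case and to $S$ in the second. In both cases $\gamma^Ty=0$ on $g(\hat x)+K$.

Next fix $z=\hat x$ and $y\in g(\hat x)+K$. Taking $x=\hat x$ gives $\alpha^T(\hat x-w)\ge0$ on $dom(f)$, and taking $w=\hat x$ gives $\beta^T(x-\hat x)\ge0$ on $X$. By Lemma 2.2 both are equalities. Hence $\ell$ coincides on $E$ with

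$$\psi(z,y)=(\alpha-\beta)^T(z-\hat x)+\gamma^Ty.$$

On $epi_K(g)$ the function $\psi$ is nonnegative, and it vanishes where $z=\hat x$. The variable $z$ takes every value in $\mathbb{R}^n$ on this set, so the components of $z-\hat x$ are balanced there. Lemma 2.3 with $b=-\psi$ gives $\mu\in\mathbb{R}^n$ such that

$$\mu^T(z-\hat x)\ge\psi(z,y)\ge0\quad\text{on }epi_K(g).$$

This forces $\mu=0$, and therefore $\ell=0$ on $E$, as required.

At the points of $E$ with $w=x=z$ and $y=0$, the vector $x$ is feasible, so $r\ge v$. Apply Lemma 2.3 on $E$ with $b=r-v$, and then put $z=x$ and $y=g(x)+t\kappa$. We obtain $u^*\in\mathbb{R}^n$ and $y^*\in\mathbb{R}^k$ such that

$$(r-u^{*T}w)+\big(u^{*T}x+y^{*T}g(x)\big)+t\,y^{*T}\kappa\ge v$$

for all $(w,r)\in epi(f)$, $x\in X$, $\kappa\in K$ and $t>0$. Letting $t\to\infty$ gives $y^*\in K^*$. Letting $t\to0$ and using (1) gives $d_{FL}(u^*,y^*)\ge v$. Thus equality holds throughout (3). ■

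### 4.2 Fenchel duality

Now let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ and $g:\mathbb{R}^k\to\overline{\mathbb{R}}$, and let $A:\mathbb{R}^n\to\mathbb{R}^k$ be linear. The last pair of problems is

$$(P^2)\quad\inf_{x\in\mathbb{R}^n}\{f(x)+g(Ax)\},\qquad(D_F)\quad\sup_{y^*\in\mathbb{R}^k}\{-f^*(-A^Ty^*)-g^*(y^*)\}.$$

**Theorem 4.2** ([3], [4, Theorem 4.6]) *Let $f$ and $g$ be proper and almost convex, and suppose that $A\hat x\in ri(dom(g))$ for some $\hat x\in ri(dom(f))$. Then $v(P^2)=v(D_F)$ and $(D_F)$ has an optimal solution.*

**Proof:** Write the points of $E=epi(f)\times epi(g)$ as $((x,r),(w,s))$. By (1), every $y^*\in\mathbb{R}^k$ satisfies

$$-f^*(-A^Ty^*)-g^*(y^*)=\inf_E\{r+s+y^{*T}(Ax-w)\}\le v(P^2). \tag{4}$$

Since $v(P^2)<+\infty$, we may again assume that this value is finite.

Suppose that $\lambda^T(Ax-w)\ge0$ on $E$. Fixing $w=A\hat x$ and using Lemma 2.2, we get $\lambda^TA(x-\hat x)=0$ on $dom(f)$. Fixing $x=\hat x$, we get in the same way $\lambda^T(A\hat x-w)=0$ on $dom(g)$. Adding these identities shows that the components of $Ax-w$ are balanced on $E$. Lemma 2.3 with $b=r+s-v(P^2)$ now provides a vector $y^*$ for which equality holds in (4). ■
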